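# Analysis of cause-effect inference by regression errors along hidden causal chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the asymmetry of regression errors between cause and effect is passed along a causal chain whose intermediate variables are hidden. Each of the $n$ links is a random invertible function with noise of size $\varepsilon$, and satisfies the independence postulate of Blöbaum et al. on average. For $\varepsilon=e^{-an}$, we show that the ratio of the anticausal to the causal least-squares error is
$$\exp\{n\,(2\min(a,\lambda)-\min(a,\mu))+o(n)\},$$
where $\lambda$ and $\mu$ are explicit averages over a single link. Least squares can therefore select the wrong direction by an exponential margin. If $\lambda>0$ and $n\varepsilon\to0$, this requires very small noise, and absolute errors select the correct direction with probability tending to one. No larger power of the error has this guarantee.

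## 1 Introduction

Deciding from observational data which of two variables causes the other requires an asymmetry in their joint distribution. Additive noise models (Hoyer et al., 2009) and post-nonlinear models (Zhang and Hyvärinen, 2009) obtain one by restricting the structural equation. The information-geometric approach (Janzing et al., 2012) obtains one from an independence between the mechanism and its input.

Regression Error based Causal Inference (RECI), due to Blöbaum et al. (2019), is of the second kind. It scales both variables to $[0,1]$ and selects the direction with the smaller least-squares error. Its justification is a theorem for one invertible mechanism in the limit of small noise. The theorem postulates that the slope of the mechanism is uncorrelated with the product of the noise variance and the cause density. Marx and Vreeken (2019) and Hlaváčková-Schindler and Marsela (2025) build on the same setting.

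An observed cause, however, rarely acts directly on its effect. A molecular signalling cascade, for instance, passes a stimulus through several stages and can turn a graded input into a switch-like response (Huang and Ferrell, 1996). If the postulate is credible for each stage, is the error asymmetry inherited by the two ends of the chain?

Earlier work does not seem to decide this. Cai et al. (2019) point out that additive noise models are not closed under composition. Meier et al. (2025) note that comparing squared errors can fail with hidden mediators, but their condition for failure is the reversed error inequality itself. Reisach et al. (2023) study explained variance along observed linear chains. Compositions of random interval maps are well studied in dynamics (Kan, 1994; Bonifant and Milnor, 2008; Gharaei and Homburg, 2017), and we use the threshold phenomenon found there.

We answer the question for long chains in three steps: 1) We determine the exponential rates of both optimal prediction errors, for every power loss of order at least one, when noise level and chain length vary together. 2) We derive a sharp criterion for the correctness of RECI, and show that absolute errors remain correct where it fails. 3) For a single noisy link, we find the position along the chain at which the decision of RECI changes.

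Section 2 introduces the model and Section 3 proves the main results. Section 4 gives consequences for the algorithm, and Section 5 evaluates the criterion in examples.

## 2 Preliminaries

### 2.1 Problem setting and notation

We consider a chain $C=M_0\to M_1\to\dots\to M_n=E$ in which only $C$ and $E$ are observed. Its links are
$$M_k=T_k(M_{k-1}),\qquad T_k(x):=(1-\varepsilon)f_k(x)+\varepsilon U_k, \tag{1}$$
where $0<\varepsilon<1$, $f_k$ is an increasing bijection of $[0,1]$, and $U_k\in[0,1]$ is noise. This is the normalized model of Blöbaum et al.: rescaling $f_k(x)+\alpha N$ to $[0,1]$, where $N$ has a range of length $w$, gives (1) with $\varepsilon=\alpha w/(1+\alpha w)$.

The mechanisms $f_k$ are drawn once and then shared by all observations. We write $\mathbb E_f$ and $\mathbb P_f$ for expectation and probability given all mechanisms. For $q\ge1$, the optimal errors in causal (forward) and anticausal (backward) direction are
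$$F_q:=\inf_g\mathbb E_f|E-g(C)|^q,\qquad B_q:=\inf_g\mathbb E_f|C-g(E)|^q .$$
They are random through the mechanisms. With optimal regression, RECI is correct exactly when $F_2<B_2$.

The noiseless compositions and their logarithmic slopes are
$$\phi_{k,n}:=f_n\circ\dots\circ f_{k+1},\qquad \phi_n:=\phi_{0,n},\qquad S_n(x):=\log\phi_n'(x).$$
The noise level $\varepsilon$ may depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$. By Markov's inequality, $\mathbb P(G_n)\to1$ implies that $\mathbb P_f(G_n)\ge1/2$ with high probability.

### 2.2 General idea

The following is only intuition. For two links and small $\varepsilon$, the variance of $E$ given $C=c$ is proportional to $1+f_2'(f_1(c))^2$. The slope of the composition is $f_2'(f_1(c))f_1'(c)$. Noise variance and slope are thus coupled, and there is no reason for the postulate to hold between the ends.

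A long composition $\phi_n$ is a switch. It rises from almost $0$ to almost $1$ within a window of width $e^{-\mu n}$, and on its flatter side it has slope $e^{-\lambda n}$. On that side, the noise of the last link leaves an uncertainty of $\min(1,\varepsilon e^{\lambda n})$ about the cause.

Forward errors are large only if the cause lies near the window. This has probability $\max(\varepsilon,e^{-\mu n})$, and the error is then $\min(1,\varepsilon e^{\mu n})$. The product of these two numbers is $\varepsilon$. Hence the window is harmless for absolute errors but dominates squared errors.

### 2.3 Assumptions

1. **Invertible functions:** The $f_k$ are independent copies of a random increasing diffeomorphism $f$ of $[0,1]$. For a constant $K>0$, the function $\log f'$ is bounded by $K$ in absolute value and is $K$-Lipschitz.
2. **Cause and noise:** The cause has a density with $\kappa\le p_C\le1/\kappa$ on $[0,1]$, where $\kappa>0$. The $U_k$ are copies of a variable $U$ with a density on $[0,1]$ whose support contains $0$ and $1$. The cause, the noises and the mechanisms are mutually independent.
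3. **No common fixed point:** $\mathbb P(f(x)\ne x)>0$ for every $x\in(0,1)$.
4. **Independence postulate:** $\mathbb E f'(x)=1$ for every $x\in[0,1]$. Equivalently, $\mathbb Ef(x)=x$.

These assumptions hold throughout. By Assumption 2, every $M_k$ has range $[0,1]$, so $C$ and $E$ are equally scaled. Assumption 4 says that
$$\operatorname{Cov}[f',w]=\int_0^1f'w-\int_0^1f'\int_0^1w$$
has expectation zero for every fixed integrable $w$. This is the covariance in the postulate of Blöbaum et al., where $w$ is the noise variance times the input density. So the postulate holds on average at each link, whatever the earlier links have done.

Our results depend on the constants
$$\lambda_i:=-\mathbb E\log f'(i)\quad(i=0,1),\qquad \lambda:=\max(\lambda_0,\lambda_1),\qquad \mu:=\mathbb E\int_0^1f'\log f' . \tag{2}$$
Jensen's inequality gives $\lambda_i\ge0$ and $\mu>0$. Moreover, $\lambda>0$ unless $f'(0)=f'(1)=1$ almost surely.

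## 3 Theory

We will show that $n^{-1}\log(1/\varepsilon)\to a\in(0,\infty]$ implies
$$\frac1n\log\frac{B_q}{F_q}\longrightarrow q\min(a,\lambda)-(q-1)\min(a,\mu) \tag{3}$$
in probability. We first describe the noiseless chain and then add the noise.

### 3.1 Slopes of a long composition

The first lemma is essentially known. For the threshold, compare Gharaei and Homburg (2017, Theorem 3.1). For the relation between exponents and relative entropy, see Baxendale (1989). We give a short proof under our assumptions.

**Lemma 1 (Threshold).** *Almost surely, there are points $\xi_k\in(0,1)$ with $\xi_k=f_k(\xi_{k-1})$ such that, as $n\to\infty$, $\phi_{k,n}(x)\to0$ for $x<\xi_k$ and $\phi_{k,n}(x)\to1$ for $x>\xi_k$. Moreover, $S_n(\xi_0)/n\to\mu$.*

**Proof:** By Assumption 4, $\phi_n(x)$ is a bounded martingale and thus converges. The function $v(x)=\mathbb E(f(x)-x)^2$ is continuous, and positive on $(0,1)$. Orthogonality of the increments gives $\sum_n\mathbb E\,v(\phi_n(x))\le1$. The limit therefore lies in $\{0,1\}$, and equals $1$ with probability $x$.

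Let $\xi_0$ be the supremum of the rational $x$ with limit $0$. By monotonicity, $\xi_0$ is a threshold as stated and is uniformly distributed. Define $\xi_k$ in the same way from $f_{k+1},f_{k+2},\dots$. Then $\xi_k=f_k(\xi_{k-1})$, because $f_k$ is an increasing bijection.

The summands of $S_n(\xi_0)=\sum_{k\le n}\log f_k'(\xi_{k-1})$ form a bounded, stationary and ergodic sequence. Since $\xi_1$ is uniform and independent of $f_1$, their mean is
$$\mathbb E\int_0^1\log f'(f^{-1}(y))\,dy=\mu .$$
The ergodic theorem completes the proof. $\square$

The errors depend on exponentially small sets of inputs, so we need to control all orbits at once. Each orbit follows the threshold for some time and then stays near an endpoint.

**Lemma 2 (Slope profile).** *Almost surely, there is a sequence $r_n=o(n)$ with the following property. For every $n$ and every $x\in[0,1]$, there are $m\in\{0,\dots,n\}$ and $i\in\{0,1\}$ with*
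$$\big|S_k(x)-\mu\min(k,m)+\lambda_i(k-m)_+\big|\le r_n\qquad(0\le k\le n). \tag{4}$$
*Furthermore, for every fixed $\delta\in(0,1/2)$,*
$$\sup\big\{|S_k(x)-\mu k|:\ k\le n,\ \phi_n(x)\in[\delta,1-\delta]\big\}=o(n). \tag{5}$$

**Proof:** Fix $\eta\in(0,1/2)$. Call a time $k$ *good* if, for all $j\ge L$, the map $\phi_{k,k+j}$ sends $[0,\xi_k-\eta]$ into $[0,\eta)$ and $[\xi_k+\eta,1]$ into $(1-\eta,1]$. Empty intervals are allowed. By Lemma 1, we can choose a deterministic $L$ such that a time is good with probability greater than $1-\eta$. By the ergodic theorem, for large $n$ at most $\eta n$ of the times $0,\dots,n-1$ are not good.

Given $x$, let $m$ be the first good time $k<n$ with $|\phi_k(x)-\xi_k|\ge\eta$, and let $m=n$ if there is none. Put $i=0$ if $\phi_m(x)<\xi_m$ and $i=1$ otherwise.

We compare the summand $\log f_{j+1}'(\phi_j(x))$ of $S_k(x)$ with $\log f'_{j+1}(\xi_j)$ for $j<m$, and with $\log f'_{j+1}(i)$ for $j\ge m$. The difference is at most $K\eta$ if $j<m$ is good or if $j\ge m+L$. For the remaining indices, of which there are at most $\eta n+L$, it is at most $K$. With $l=\min(k,m)$, this gives
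$$\big|S_k(x)-S_l(\xi_0)-(S_k(i)-S_l(i))\big|\le2K\eta n+KL .$$
Lemma 1 and the strong law of large numbers yield
$$\max_{k\le n}|S_k(\xi_0)-\mu k|=o(n),\qquad\max_{k\le n}|S_k(i)+\lambda_ik|=o(n).$$
Hence (4) holds with error $2K\eta n+o(n)$, uniformly in $x$.

If $\phi_n(x)\in[\delta,1-\delta]$ and $\eta\le\delta$, then $m>n-L$. Replacing $m$ by $n$ then costs at most $(\mu+\lambda)L$. Letting $\eta\to0$ along a sequence proves both claims. $\square$

Since the $\phi_k$ are bijections, (4) implies for all $k\le n$ that
$$\sup\,(\phi_k^{-1})'\le e^{\lambda k+r_n},\qquad \sup\phi_{k,n}'\le e^{\mu n+2r_n}. \tag{6}$$

### 3.2 The influence of the noise

Translation is continuous in $L^1$, so we can fix $s>0$ such that $\int\min(p_U(u),p_U(u+t))\,du\ge1/2$ for $|t|\le s$. The next lemma uses the two-point method of Le Cam (1973).

**Lemma 3 (Anticausal uncertainty).**

*(a) Let $Z:[0,1]\to\mathbb R$ be measurable and $\ell$-Lipschitz on $[0,2\delta]$, where $0<\delta\le1/2$. Put $h=\min(\delta,s\varepsilon/\ell)$. Then every $g$ satisfies*
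$$\mathbb P\big(|C-g(Z(C)+\varepsilon U)|\ge h/2\big)\ge\kappa\delta/4 .$$

*(b) Let $n\varepsilon\to0$, $0<\delta=\delta_n\to0$ and $\eta>0$. Put $h=\min(\delta,s\varepsilon e^{(\lambda-\eta)n})$. With high probability,*
$$\inf_g\mathbb P_f\big(|C-g(E)|\ge h/2\big)\ge\frac{\kappa\delta}8,\qquad\text{and hence}\qquad B_q\ge\frac{\kappa\delta}{8}\Big(\frac h2\Big)^q . \tag{7}$$

**Proof:** (a) Let $R(c)=\mathbb P(|c-g(Z(c)+\varepsilon U)|\ge h/2)$. For $c\in[0,\delta]$, the densities of $Z(c)+\varepsilon U$ and $Z(c+h)+\varepsilon U$ overlap in mass at least $1/2$. Every real number has distance at least $h/2$ from $c$ or from $c+h$. Thus $R(c)+R(c+h)\ge1/2$. Integration over $[0,\delta]$ gives $\int_0^1R\ge\delta/4$, and the claim follows from $p_C\ge\kappa$.

(b) Reflecting all variables by $x\mapsto1-x$ if necessary, assume $\lambda=\lambda_0$. Let $Y_k=T_k\circ\dots\circ T_1(2\delta)$. By Assumption 4, $Y_k+(n-k)\varepsilon$ is a nonnegative supermartingale for $k\le n$. The maximal inequality gives
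$$\mathbb P\Big(\max_{k<n}Y_k\ge\frac{\eta}{2K}\Big)\le\frac{2K(2\delta+n\varepsilon)}{\eta}\to0 .$$
The event $G$ that $\max_{k<n}Y_k<\eta/(2K)$ and $S_n(0)\le-(\lambda-\eta/2)n$ therefore has probability tending to one.

Condition on the mechanisms and on $U_1,\dots,U_{n-1}$, which determine $G$. Then $E=Z(C)+\varepsilon U_n$, where $Z=(1-\varepsilon)f_n\circ T_{n-1}\circ\dots\circ T_1$. On $G$, all orbits starting in $[0,2\delta]$ stay below $\eta/(2K)$ up to time $n-1$. On that interval we thus have
$$\log Z'\le S_n(0)+\eta n/2\le-(\lambda-\eta)n .$$
Apply (a), and use that $\mathbb P_f(G)\ge1/2$ with high probability. $\square$

For the causal direction, we need to know that the noise does not flatten the switch. We cannot linearize in $\varepsilon$, because the noise may be much wider than the window. Define
$$\Phi_k:=T_n\circ\dots\circ T_{k+1},\qquad J_k:=\Phi_k^{-1}([1/4,3/4]),$$
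and let $A_k(x)$ be the event that $\Phi_k(x)<1/4$ and $\Phi_k(1-x)>3/4$.

**Lemma 4 (Stability of the switch).** *Let $n\varepsilon\to0$ and $\eta>0$. With high probability, $A_1(\varepsilon)$ occurs and the interval $J_1$ has length at most $e^{-(\mu-\eta)n}$.*

**Proof:** Each link changes the mean of its input by at most $\varepsilon$, so $|\mathbb E\Phi_k(x)-x|\le n\varepsilon$. Markov's inequality yields
$$\mathbb P(A_k(x)^c)\le8(x+n\varepsilon). \tag{8}$$
This proves the first claim. Note that $J_k\subset(x,1-x)$ on $A_k(x)$.

Fix $\delta\in(0,1/4)$ and let
$$D_b=\min\{S_b(x):\phi_b(x)\in[\delta,1-\delta]\}.$$
We have $|D_b|\le Kb$, and $D_b/b\to\mu$ almost surely by (5). Choose $b$ with $\mathbb ED_b\ge(\mu-\delta)b$.

Split the links $2,\dots,n$ into $N=\lfloor(n-1)/b\rfloor$ consecutive blocks of length $b$ and a remainder. Block $j$ ends at time $k_j=1+jb$. Let $D^{(j)}$ be the copy of $D_b$ formed from its mechanisms. These copies are independent.

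Within a block, noisy and noiseless orbits from the same point stay within $be^{Kb}\varepsilon$ of each other. For large $n$, their endpoints therefore differ by at most $\delta$. The logarithmic derivatives of the two block maps then differ by at most $\delta b$.

Follow the noisy orbit of a point $x\in J_1$, starting at time $1$. At time $k_j$ it lies in $J_{k_j}$. If $A_{k_j}(2\delta)$ occurs, the noiseless version of block $j$ thus ends in $[\delta,1-\delta]$. The block then contributes at least $D^{(j)}-\delta b$ to $\log\Phi_1'(x)$. In every case it contributes at least $D^{(j)}-\delta b-2Kb$. If $W$ counts the blocks for which $A_{k_j}(2\delta)$ fails, we obtain
$$\log\Phi_1'(x)\ge\sum_{j=1}^ND^{(j)}-\delta n-2KbW-(K+1)b\qquad(x\in J_1).$$

The sum is at least $(\mu-2\delta)n$ with high probability. By (8), $\mathbb E[bW]\le8n(2\delta+n\varepsilon)$, so $\mathbb P(bW>\sqrt\delta\,n)\le16\sqrt\delta+o(1)$. With probability at least $1-16\sqrt\delta-o(1)$, we conclude that
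$$\log\Phi_1'\ge(\mu-4\delta-2K\sqrt\delta)\,n\quad\text{on }J_1 .$$
Since $\Phi_1(J_1)$ has length at most $1/2$ and $\delta$ is arbitrary, the claim follows. $\square$

### 3.3 Error asymmetry theorems

**Theorem 1 (Error exponents).** *Let $q\ge1$ and $n^{-1}\log(1/\varepsilon)\to a\in(0,\infty]$. Then, in probability,*
$$\frac1n\log\frac{B_q}{\varepsilon^q}\to q\min(a,\lambda),\qquad \frac1n\log\frac{F_q}{\varepsilon^q}\to(q-1)\min(a,\mu).$$
*In particular, (3) holds.*

**Proof:** Note that $n\varepsilon\to0$ and $|M_k-f_k(M_{k-1})|\le\varepsilon$.

*Anticausal error.* The predictor $\phi_n^{-1}$ has the residual
$$\phi_n^{-1}(E)-C=\sum_{k=1}^n\big[\phi_k^{-1}(M_k)-\phi_k^{-1}(f_k(M_{k-1}))\big].$$
By (6), its absolute value is at most $\min(1,n\varepsilon e^{\lambda n+r_n})$. This gives the upper bound. The lower bound follows from (7) with $\delta=1/n$, since $\eta$ is arbitrary.

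*Causal error, upper bound.* The predictor $\phi_n$ has the residual
$$\Delta:=E-\phi_n(C)=\sum_{k=1}^n\big[\phi_{k,n}(M_k)-\phi_{k,n}(f_k(M_{k-1}))\big].$$
By (6), $|\Delta|\le\min(1,n\varepsilon e^{\mu n+2r_n})$.

The map $\phi_{k,n}$ is increasing and its mean is the identity, so $\mathbb E|\phi_{k,n}(x)-\phi_{k,n}(y)|=|x-y|$. It is also independent of its two arguments in the sum. Therefore
$$\mathbb E|\Delta|\le n\varepsilon, \tag{9}$$
and $\mathbb E_f|\Delta|\le n^2\varepsilon$ with probability at least $1-1/n$. Combining this with the uniform bound on $|\Delta|$ gives
$$F_q/\varepsilon^q\le n^2\min\big(1/\varepsilon,\ ne^{\mu n+2r_n}\big)^{q-1}.$$

*Causal error, lower bound.* Condition on the mechanisms and on $U_2,\dots,U_n$, and suppose that the event of Lemma 4 occurs. Write $\mathbb E'$ for the conditional expectation. We have $E=\Phi_1(X+\varepsilon U_1)$, where $X=(1-\varepsilon)f_1(C)$ has density at least $\kappa e^{-K}$ on $[0,1-\varepsilon]$.

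Let $\Psi$ be $\Phi_1$ clipped to $[1/4,3/4]$ and extended by constants to $\mathbb R$. Let $U'$ be an independent copy of $U_1$. The triangle inequality gives, for every $g$,
$$2^q\,\mathbb E'|E-g(C)|^q\ge\mathbb E'|\Psi(X+\varepsilon U_1)-\Psi(X+\varepsilon U')|^q .$$

For $0\le u'<u\le1$, the function $H(x)=\Psi(x+\varepsilon u)-\Psi(x+\varepsilon u')$ is nonnegative and has integral $\varepsilon(u-u')/2$. It vanishes outside $[0,1-\varepsilon]$, because $A_1(\varepsilon)$ occurs. It also vanishes outside an interval of length $|J_1|+\varepsilon$. Hölder's inequality yields
$$\int_0^{1-\varepsilon}H^q\ge\frac{(\varepsilon(u-u')/2)^q}{(|J_1|+\varepsilon)^{q-1}} .$$
With high probability, the event of Lemma 4 has $\mathbb P_f$-probability at least $1/2$. Then
$$F_q/\varepsilon^q\ge\tfrac12\,\kappa e^{-K}4^{-q}\,\mathbb E|U-U'|^q\,\big(e^{-(\mu-\eta)n}+\varepsilon\big)^{1-q}.$$
Since $\eta$ is arbitrary, the proof is complete. $\square$

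We can now decide which direction has the smaller error. This also covers noise that is not exponentially small.

**Theorem 2 (Error asymmetry along a chain).** *Let $\lambda>0$ and $n\varepsilon\to0$. The following limits hold in probability.*

*(a) $B_1/F_1\to\infty$.*

*(b) Let $q\ge1$ and $n^{-1}\log(1/\varepsilon)\to a\in[0,\infty]$. Then*
$$\frac{B_q}{F_q}\to\begin{cases}\infty&\text{if }(q-1)\min(a,\mu)<q\lambda,\\ 0&\text{if }(q-1)\min(a,\mu)>q\lambda.\end{cases}$$
*In particular, RECI is correct with high probability if $\min(a,\mu)<2\lambda$, and wrong with high probability if $\min(a,\mu)>2\lambda$.*

**Proof:** For $a>0$ we have $(q-1)\min(a,\mu)<qa$. The limit in (3) is therefore positive in the first case of (b) and negative in the second.

For $a=0$, only the first case occurs. Take $\eta=\lambda/2$ and $\delta=(n\varepsilon)^{1/(q+3)}$ in Lemma 3(b). Then $h=\delta$ for large $n$, so $B_q\ge\kappa2^{-q-3}\delta^{q+1}$ with high probability. By $|\Delta|\le1$ and (9), with probability at least $1-\delta$,
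$$F_q\le\mathbb E_f|\Delta|\le n\varepsilon/\delta=\delta^{q+2}.$$
Since $\delta\to0$, this proves (b).

Every subsequence has a further subsequence along which $n^{-1}\log(1/\varepsilon)$ converges in $[0,\infty]$. Applying (b) there with $q=1$ gives (a). $\square$

The next theorem shows which noise is responsible for a wrong decision. If only link $k$ is noisy, we obtain the post-nonlinear model
$$E=\phi_{k,n}\big((1-\varepsilon)\phi_k(C)+\varepsilon U\big). \tag{10}$$

**Theorem 3 (Position of the noise).** *In model (10), let $1\le k\le n$ and $k/n\to\tau\in[0,1]$. Put $\underline\lambda=\min(\lambda_0,\lambda_1)$. Let $R_n$ be either the lower or the upper limit of $B_2/F_2$ as $\varepsilon\to0$. Then, almost surely,*
$$\frac1n\log R_n\to\min\big\{2(\lambda+\mu)\tau-\mu,\ \ 2\lambda\tau+2\underline\lambda(1-\tau)\big\}.$$
*For $\lambda>0$, long chains and small noise, RECI is therefore wrong if $\tau<\tau_c$ and correct if $\tau>\tau_c$, where*
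$$\tau_c=\frac{\mu}{2(\lambda+\mu)}<\frac12 .$$

**Proof:** On $I_0=[0,\xi_0/2]$ and $I_1=[(1+\xi_0)/2,1]$, the maps $\phi_j$ converge uniformly to $0$ and $1$, respectively. The Lipschitz condition and the law of large numbers give
$$S_j(x)=-\lambda_ij+o(n)\quad\text{uniformly for }j\le n,\ x\in I_i. \tag{11}$$

By (6), the predictor $\phi_n^{-1}$ has error at most $\varepsilon e^{\lambda k+r_n}$. Conversely, assume $\lambda=\lambda_0$ by reflection. The effect is a function of $Z(C)+\varepsilon U$ with $Z=(1-\varepsilon)\phi_k$. By (11), Lemma 3(a) applies with $\delta=\xi_0/4$ and $\ell=e^{-\lambda k+o(n)}$. So the lower and upper limits of $B_2/\varepsilon^2$ are both $e^{2\lambda k+o(n)}$.

In causal direction, dominated convergence gives
$$\lim_{\varepsilon\to0}F_2/\varepsilon^2=\operatorname{Var}[U]\int_0^1e^{2(S_n(x)-S_k(x))}p_C(x)\,dx .$$
We may ignore $p_C$, since it is bounded above and below. Let $Q_m$ be the set of $x$ that satisfy (4) with the given $m$ and some $i$. These sets cover $[0,1]$. As $\int_0^1e^{S_m}=1$, we have $|Q_m|\le e^{-\mu m+r_n}$. Thus $Q_m$ contributes at most $e^{\rho(m)+5r_n}$ to the integral, where
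$$\rho(m)=-\mu m+2\mu(m-k)_+-2\underline\lambda\,(n-\max(m,k)).$$
This function is convex, so its maximum is $\rho(0)=-2\underline\lambda(n-k)$ or $\rho(n)=\mu(n-2k)$.

Both values are attained up to $o(n)$. For the first, use (11) on an interval $I_i$ with $\lambda_i=\underline\lambda$. For the second, use $\phi_n^{-1}([1/4,3/4])$. By (5), this interval has length $e^{-\mu n+o(n)}$, and the integrand on it is $e^{2\mu(n-k)+o(n)}$. Dividing the two errors proves the theorem. $\square$

### 3.4 Remark

For a single link, small noise is the condition under which Blöbaum et al. justify RECI. Along a chain with $\mu>2\lambda>0$, small noise is what makes it fail. The decision is wrong for $\varepsilon=e^{-an}$ with $a>2\lambda$, and correct for $0<a<2\lambda$.

In the wrong cases, the confidence measure $1-\min(F_2,B_2)/\max(F_2,B_2)$ proposed by Blöbaum et al. tends to one. No fixed rejection threshold below one removes these decisions.

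## 4 Algorithm

Theorem 2(a) suggests the following variant of RECI when mediators may be hidden:

1. Rescale both variables.
2. Fit a median regression in each direction.
3. Return the direction with the smaller mean absolute error.

Quantile losses were proposed for cause-effect inference by Tagasovska et al. (2020), on the basis of description lengths. Theorem 2 adds a guarantee for the absolute loss that the squared loss lacks.

The scaling in the first step is not critical. By (9) and Lemma 1, $\mathbb E|E-\mathbf 1\{C>\xi_0\}|\to0$ when $n\varepsilon\to0$. The variance of $E$ given the mechanisms thus converges in probability to an almost surely positive limit. Hence (3) and Theorem 2 also hold when both variables are scaled to unit variance.

The failure of least squares comes from rare observations near the threshold. As a result, a larger test sample can turn a correct decision into a wrong one.

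**Corollary 1 (Moderate test samples).** *Let $\lambda>0$ and $n^{-1}\log(1/\varepsilon)\to a\in(0,\infty]$. Evaluate the true regression functions $\mathbb E_f[E\mid C]$ and $\mathbb E_f[C\mid E]$ on $m$ independent observations of the same chain, where $m/n\to\infty$ and $\log m=o(n)$. With high probability, the empirical squared error is smaller in causal direction, even if $B_2/F_2\to0$.*

**Proof:** By (9), a causal residual has mean absolute value at most $2n\varepsilon$. With probability at least $1-1/n$, the sum of the absolute causal residuals is then at most $2mn^2\varepsilon$. Their sum of squares is at most $\varepsilon^2e^{o(n)}$.

Apply (7) with $\delta=1/n$ and $\eta=\lambda/2$. Since $m/n\to\infty$, with high probability some anticausal residual is at least $h/2$ in absolute value. The claim follows because $h/\varepsilon$ grows exponentially. $\square$

## 5 Examples

### 5.1 Homogeneous mechanisms

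Suppose that $f'(x)$ has the same distribution for every $x$, and let $V$ have this distribution. An example is $f'(x)=w(x+\Theta)$, where $\Theta$ is uniform on $[0,1]$ and $w$ is a smooth positive function with minimal period $1$ and mean $1$. Assumption 3 holds because $f(x)=x$ almost surely would make $x$ a period of $w$.

Here $\lambda=-\mathbb E\log V$ and $\mu=\mathbb E[V\log V]$. These are the two mean Kullback–Leibler divergences between the uniform density and the density $f'$. For very small noise, RECI is thus decided by whether one divergence exceeds twice the other.

**Corollary 2 (Sharp slope bound).** *Let $v_*\in(8.5,8.6)$ be the solution $v>1$ of $(v+2)\log v=3(v-1)$.*

*(a) If the mechanisms are homogeneous and $f'\le v_*$, then RECI is correct with high probability whenever $n\varepsilon\to0$. The constant $v_*$ cannot be increased.*

*(b) For every $q>1$, there are smooth homogeneous mechanisms with $\lambda>0$ such that $B_q/F_q\to0$ in probability for $\varepsilon=e^{-an}$ and all sufficiently large $a$.*

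**Proof:** Since $\mathbb EV=1$, we have $q\lambda-(q-1)\mu=\mathbb E\,\gamma_q(V)$, where
$$\gamma_q(v)=q(v-1-\log v)-(q-1)(v\log v-v+1).$$
In particular, $\gamma_2(v)=3(v-1)-(v+2)\log v$, and
$$\frac{d}{dv}\,\frac{\gamma_2(v)}{v+2}=-\frac{(v-1)(v-4)}{v(v+2)^2}.$$
So $\gamma_2$ is positive on $(0,1)\cup(1,v_*)$ and negative beyond $v_*$.

Assumption 3 and $\mathbb EV=1$ give $\mathbb P(V<1)>0$. Hence $V\le v_*$ implies $\mu<2\lambda$. Theorem 2(b), applied along subsequences, proves the first claim of (a).

Now let $v>1$ satisfy $\gamma_q(v)<0$. Let $w$ be $1$-periodic, equal to $v$ on an interval of length $\theta$, and equal to $(1-\theta v)/(1-\theta)$ on the rest of the period. Since $\gamma_q(1)=\gamma_q'(1)=0$,
$$\int_0^1\gamma_q(w)=\theta\gamma_q(v)+O(\theta^2),$$
which is negative for small $\theta$. A sufficiently narrow mollification preserves this sign, the mean, the minimal period and the bound $w\le v$. Theorem 2(b) then gives $B_q/F_q\to0$ for $a\ge\mu$.

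For $q=2$, any $v>v_*$ can be used, which completes (a). For any $q>1$, we have $\gamma_q(v)\to-\infty$ as $v\to\infty$, which proves (b). $\square$

Each link in these counterexamples, driven by a uniform input, satisfies the postulate of Blöbaum et al. exactly. The reversal is created by composition.

At the other extreme, if $V$ tends uniformly to $1$, then $\mu/\lambda\to1$ and $\tau_c\to1/4$. For weakly nonlinear homogeneous mechanisms, a single noise source thus misleads RECI when it lies in roughly the first quarter of the chain.

### 5.2 Polynomial mechanisms

Let $0<b<1$, and choose the signs below by a fair coin. For $f(x)=x\pm bx(1-x)$, expanding (2) gives
$$\lambda=\sum_{j\ge1}\frac{b^{2j}}{2j},\qquad\mu=\sum_{j\ge1}\frac{b^{2j}}{2j(4j^2-1)} .$$
Here $\mu<\lambda$, and RECI is correct with high probability whenever $n\varepsilon\to0$.

For $f(x)=x\pm bx^2(1-x)^2$, we have $\lambda=0<\mu$. By Theorem 1, RECI is wrong with high probability for every $a>0$, however small $b$ is. Homogeneity therefore cannot be dropped from Corollary 2(a).

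## 6 Conclusion

The least-squares asymmetry is not always inherited along a causal chain, even if every link is drawn independently and satisfies the independence postulate on average. For long chains with $\lambda>0$ and small total noise, it is inherited when $\min(a,\mu)<2\lambda$ and reversed when $\min(a,\mu)>2\lambda$. Absolute errors give the correct direction throughout this range, for every cause density that is bounded above and below and under both common scalings.

These results concern optimal predictors and long chains. They leave open the critical case $\min(a,\mu)=2\lambda$, the regime in which $n\varepsilon$ does not vanish, and the behaviour of regression models fitted to finite samples.
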